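\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\mathbf a}
\newcommand{\bp}{\mathbf p}
\newcommand{\bv}{\mathbf v}
\newcommand{\bn}{\mathbf n}
\newcommand{\bmm}{\mathbf m}
\newcommand{\bt}{\mathbf t}
\newcommand{\bx}{\mathbf x}
\newcommand{\bT}{\mathbf T}
\newcommand{\CC}{\mathcal{CC}}

\begin{document}
\title{Affine Certificates for Acceleration Obstacles: Safety and Tightness From One Sign Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An acceleration obstacle is the set of constant accelerations that bring a robot into contact with a moving body. For initially separated disks in the plane, Gao et al.\ recently constructed half-planes that support this set in approaching and bypassing motion. They also proved tightness under translation and rotation, the rotation being toward the obstacle's tangent point in the bypassing case. This paper gives a simpler proof of these results in the same setting, with an infinite horizon and an unbounded acceleration space. At each positive time, a half-plane of accelerations produces an entire half-plane of positions. An open half-plane is therefore safe exactly when one scalar polynomial in time, of degree at most two, stays nonnegative. Both safety statements follow by writing down this polynomial. The tightness statements follow from its sign at the contact time, at large times, and at time zero. The argument needs no clearance quartic and no auxiliary families of colliding trajectories. It also extends bypassing tightness to tangent and zero relative velocity.
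\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{R}{obots} that are commanded in acceleration need to know which commands lead to contact. These commands form the acceleration obstacle (AO)~\cite{gonon,stern}, the second-order counterpart of the velocity obstacle~\cite{vo}. Its boundary is generally curved, whereas a quadratic program accepts only affine constraints. A controller therefore needs a half-plane that misses the AO and cannot be enlarged.

Gao et al.~\cite{gao} supply such half-planes for two initially separated planar disks with constant relative acceleration and an infinite horizon. Their main result has two cases. In approaching motion, each tangent of the grazing curve supports the whole collision set~\cite[Thm.~3]{gao}. In bypassing motion, a tangent line from the robot to the obstacle determines a support line through the acceleration origin~\cite[Thm.~4]{gao}. In unbounded acceleration space, both supports are tight under translation and rotation, with rotation toward the tangent point in the second case~\cite[Sec.~IV-A, Thm.~5]{gao}.

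Their proof obtains safety by projecting a trajectory onto a normal. Projection is used there as a sufficient condition, so each tightness statement needs an argument of its own. However, the condition becomes necessary as well when it is applied to a whole half-plane of accelerations. This observation makes the separate arguments unnecessary. In the setting above, the contributions are:
\begin{enumerate}
\item \textbf{An exact half-plane test.} The sign of one scalar polynomial decides whether an open half-plane is safe or contains a penetrating acceleration (Lemma~\ref{lem:test}).
\item \textbf{One proof of support and tightness.} Five sign checks give the support, safety, and tightness statements of~\cite{gao} (Theorems~\ref{thm:app} and~\ref{thm:byp}). Differentiating the contact conditions once identifies the approaching support line as the tangent (Theorem~\ref{thm:curv}).
\item \textbf{All affine certificates.} The same test lists every safe open half-plane, for any initial relative velocity (Corollary~\ref{cor:all}).
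\end{enumerate}
No result of~\cite{gao} is used as a premise.

Section~\ref{sec:related} credits the earlier ideas, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} contains the proof. Section~\ref{sec:control} gives the resulting input constraints, and Section~\ref{sec:conclusion} summarizes. Appendix~\ref{app:domain}, on which the proof does not depend, shows that the approaching curve omits no admissible contact.

\section{Related Work}
\label{sec:related}

\subsection{Acceleration-Obstacle Geometry}
Gonon et al.~\cite{gonon} write the AO as a union of disks, one for each collision time. As reviewed in~\cite{gao}, they also study the normals of its local boundary curves and prove that certain half-planes enclose it. Stern and Shiller derive the grazing accelerations used below~\cite{stern} and describe each time slice as a scaled and translated obstacle~\cite{nao}. Lemma~\ref{lem:test} uses this known fixed-time map in the forward direction, on a half-plane.

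\subsection{Safety by Normal Projection}
Reducing avoidance to scalar motion along the normal of a supporting line is standard. Hyperplane control barrier functions combine this reduction with a braking distance and the support function of the obstacle; see Trende and \"Ogren~\cite{trende} and the references there.

The closest work is~\cite{gao}, which contains the only earlier proof of the combined support and tightness result known to us. The statements of Theorems~\ref{thm:curv}--\ref{thm:domain} are theirs, apart from the small extensions noted below. So is the use of projection in the safe direction, including the square in~\eqref{eq:square} and the first identity in~\eqref{eq:byp}. The simplification comes from the converse direction. Table~\ref{tab:compare} shows what is replaced.

\begin{table}[t]
\centering
\caption{Steps of the Two Proofs ($f$ Is Defined in~\eqref{eq:f})}
\label{tab:compare}
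\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{>{\raggedright\arraybackslash}p{.27\columnwidth}>{\raggedright\arraybackslash}p{.39\columnwidth}>{\raggedright\arraybackslash}p{.25\columnwidth}}
\toprule
\textbf{Claim} & \textbf{Argument in \cite{gao}} & \textbf{Here}\\
\midrule
Approaching boundary validity and safety & Factorization of a quartic, minimization of one factor, and projection & $f$ is a square\\
\addlinespace
Approaching tightness & Smoothness of the boundary at the anchor & $f(t_c)<0$\\
\addlinespace
Bypassing inclusion and safety & Collision-time estimate and projection & $f(t)=\mu t$\\
\addlinespace
Bypassing supremum and translation & Trajectories through the center and a limit & $f<0$ for large $t$\\
\addlinespace
Bypassing rotation & Trajectories through the tangent point, a limit, and a distance derivative & $f(0)<0$\\
\bottomrule
\end{tabular}
\end{table}

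\section{Problem Formulation}
\label{sec:model}

\subsection{Relative-Motion Model}
The robot is reduced to a point, and the obstacle is the closed disk of radius $R>0$ about the origin of $\mathbb R^2$. The initial relative position and velocity are $\bp_0$ and $\bv_0$, with $\|\bp_0\|>R$. A constant relative acceleration $\ba\in\mathbb R^2$ produces
\begin{equation}
\bp(t;\ba)=\bp_0+\bv_0t+\tfrac12\ba t^2,\qquad t\ge0.
\end{equation}
These assumptions hold throughout, except in Remark~\ref{rem:convex}.

\begin{definition}[Collision Set]
The set $\CC$ consists of all $\ba$ with $\|\bp(t;\ba)\|\le R$ for some $t>0$. An acceleration is \emph{penetrating} if $\|\bp(t;\ba)\|<R$ for some $t>0$. A set of accelerations is \emph{safe} if it is disjoint from $\CC$, that is, if each member satisfies $\|\bp(t;\ba)\|>R$ for all $t\ge0$.
\end{definition}

\subsection{Grazing Accelerations}
Let $\bn=(\cos\theta,\sin\theta)^\top$ and $\bt=\mathrm d\bn/\mathrm d\theta$, and put
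\begin{equation}\label{eq:sv}
s_n=R-\bn^\top\bp_0,\qquad v_n=\bn^\top\bv_0.
\end{equation}
On the open set $\Theta=\{\theta:s_n<0,\ v_n<0\}$, define the smooth functions
\begin{equation}\label{eq:curve}
t_c=\frac{2s_n}{v_n}>0,\qquad
\ba(\theta)=\frac{2(R\bn-\bp_0-t_c\bv_0)}{t_c^2}.
\end{equation}
This is the grazing curve of~\cite{stern} and~\cite[Eq.~(15)]{gao}, in vector form. Since $2s_n=t_cv_n$, its normal component is
\begin{equation}\label{eq:an}
a_n=\bn^\top\ba(\theta)=-v_n/t_c>0.
\end{equation}
By~\eqref{eq:curve} and~\eqref{eq:an}, $\ba=\ba(\theta)$ satisfies the contact conditions
\begin{equation}\label{eq:contact}
\bp(t_c;\ba)=R\bn,\qquad \bn^\top(\bv_0+t_c\ba)=0.
\end{equation}

\subsection{Motion Configurations}
\label{sec:config}
Motion is \emph{strictly approaching} if $\|\bp_0+t_v\bv_0\|<R$ for some $t_v>0$. Every unit vector $\bn$ then satisfies
\begin{equation}\label{eq:approach}
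t_vv_n<s_n.
\end{equation}
Hence $\Theta$ is the whole visible arc $\{s_n<0\}$, and~\eqref{eq:curve} covers both the left and the right branch of~\cite{gao}.

Motion is \emph{strictly bypassing} if $\bv_0\ne\mathbf0$ and the ray $\bp_0+t\bv_0$, $t\ge0$, misses the disk. The two tangent lines through $\bp_0$ have outward unit normals $\bn_1,\bn_2$ with $\bn_k^\top\bp_0=R$. The selection rule of~\cite{gao} picks one that attains $\mu=\max_k\bn_k^\top\bv_0$. A ray from $\bp_0$ meets the disk exactly when its direction has nonpositive projection on both normals. Thus $\mu>0$ in strictly bypassing motion, and $\mu=0$ if the ray is tangent or $\bv_0=\mathbf0$.

\section{Half-Plane Geometry and Safety Certificates}
\label{sec:main}

\subsection{Exact Half-Plane Test}
For a unit vector $\bmm$ and $b\in\mathbb R$, let
\begin{align}
H(\bmm,b)&=\{\ba:\bmm^\top\ba>b\},\\
f_{\bmm,b}(t)&=\bmm^\top(\bp_0+\bv_0t)+\tfrac12bt^2-R.\label{eq:f}
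\end{align}

\begin{lemma}[Sign Test]\label{lem:test}
If $f_{\bmm,b}(t)\ge0$ for all $t>0$, then $H(\bmm,b)$ is safe. Otherwise it contains a penetrating acceleration.
\end{lemma}

\begin{IEEEproof}
Fix $t>0$. The map $\ba\mapsto\bp(t;\ba)$ is a positive scaling followed by a translation. It carries $H(\bmm,b)$ \emph{onto}
\[
\{\bx:\bmm^\top\bx>R+f_{\bmm,b}(t)\}.
\]
If $f_{\bmm,b}(t)\ge0$, every point of this set has norm greater than $R$. If $f_{\bmm,b}(t)<0$, the set contains the interior point $r\bmm$ of the disk for $r$ slightly less than $R$.
\end{IEEEproof}

\subsection{Approaching Configurations}

\subsubsection{Tangent Direction}
The following statement is~\cite[Thm.~2]{gao}. Its only role here is to identify the support line as a tangent; safety and tightness do not use it.

\begin{theorem}[Tangent and Curvature]\label{thm:curv}
For $\theta\in\Theta$, the curve $\ba(\theta)$ is regular, has unit tangent $\bt$, and has positive curvature.
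\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:contact}, $\bv_0+t_c\ba=w\bt$ for a scalar $w$. Differentiating the first contact condition in $\theta$ gives
\[
wt_c'\,\bt+\tfrac12t_c^2\,\ba'=R\,\bt,
\]
so $\bn^\top\ba'=0$. Differentiating the second then gives $w+a_nt_c'=0$. Therefore
\begin{equation}
\ba'=\lambda\bt,\qquad
\lambda=\frac{2}{t_c^2}\Bigl(R+\frac{w^2}{a_n}\Bigr)>0.
\end{equation}
Since $\bt$ turns at unit rate in $\theta$, the curvature is $1/\lambda$.
\end{IEEEproof}

\subsubsection{Certificate and Tightness}
The next theorem contains~\cite[Thm.~3]{gao} and the two tightness claims that follow it there.

\begin{theorem}[Tight Tangent Support]\label{thm:app}
Let $\bar\theta\in\Theta$; in strictly approaching motion, this is any parameter of the visible arc. Put $\bar\bn=\bn(\bar\theta)$ and $\bar\ba=\ba(\bar\theta)$.
\begin{enumerate}
\item The half-plane $H(\bar\bn,\bar\bn^\top\bar\ba)$ is safe, and $\bar\ba\in\CC$. Thus $\bar\ba\in\partial\CC$, and the tangent line at $\bar\ba$ supports $\CC$:
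\[
\CC\subseteq\{\ba:\bar\bn^\top(\ba-\bar\ba)\le0\}.
\]
\item Every other half-plane $H(\bmm,b)$ with $b\le\bmm^\top\bar\ba$ contains a penetrating acceleration. This covers every enlarging translation and every nontrivial rotation about $\bar\ba$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:contact}, $\bar\ba\in\CC$, and $\bar\bn^\top\bp(t;\bar\ba)-R$ has a double zero at $t_c$. With $a_n=\bar\bn^\top\bar\ba>0$, this says
\begin{equation}\label{eq:square}
f_{\bar\bn,a_n}(t)=\tfrac12a_n(t-t_c)^2\ge0.
\end{equation}
For $(\bmm,b)$ as in part 2, $\bp(t_c;\bar\ba)=R\bar\bn$ gives
\begin{equation}
f_{\bmm,b}(t_c)=R(\bmm^\top\bar\bn-1)+\tfrac12t_c^2(b-\bmm^\top\bar\ba)<0,
\end{equation}
because both terms are nonpositive and they vanish together only for $(\bmm,b)=(\bar\bn,a_n)$. Lemma~\ref{lem:test} gives both parts, and the support line is the tangent by Theorem~\ref{thm:curv}.
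\end{IEEEproof}

Equation~\eqref{eq:square} also shows that the trajectory of $\bar\ba$ meets the disk only at $t_c$ and never penetrates it. The curve therefore needs no separate validation.

\subsection{Bypassing Configurations}
For $\mu>0$, with $b=0$ in part 3, the next theorem is~\cite[Thms.~4 and~5]{gao}.

\begin{theorem}[Tight Spatial Support]\label{thm:byp}
Let $\bar\bn$ be a unit vector with $\bar\bn^\top\bp_0=R$ and $\mu=\bar\bn^\top\bv_0\ge0$, and let $\bT=R\bar\bn$ be the tangent point.
\begin{enumerate}
\item The half-plane $H(\bar\bn,0)$ is safe.
\item For every $\epsilon>0$, the half-plane $H(\bar\bn,-\epsilon)$ contains a penetrating acceleration.
\item If a unit vector $\bmm$ satisfies $\bmm^\top(\bT-\bp_0)>0$, then $H(\bmm,b)$ contains a penetrating acceleration for every $b\in\mathbb R$.
\end{enumerate}
In particular, $\sup_{\ba\in\CC}\bar\bn^\top\ba=0$, so $\bar\bn^\top\ba=0$ is a global support line of $\CC$.
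\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:test} to
\begin{equation}\label{eq:byp}
\begin{aligned}
f_{\bar\bn,0}(t)&=\mu t\ge0 &&(t>0),\\
f_{\bar\bn,-\epsilon}(t)&=\mu t-\tfrac12\epsilon t^2<0 &&(t>2\mu/\epsilon),\\
f_{\bmm,b}(0)&<\bmm^\top\bT-R\le0.
\end{aligned}
\end{equation}
In the last case $f_{\bmm,b}$ stays negative for small $t>0$ by continuity. Parts 1 and 2 give the supremum.
\end{IEEEproof}

This completes the proof of the support and tightness results of~\cite{gao}.

\begin{remark}[Degenerate velocities]
For tangent or zero velocity, $\mu=0$. Safety in this case is~\cite[Rem.~2]{gao}. The tightness theorem there assumes $\mu>0$, and its rotation argument uses a distance derivative equal to $-2R\mu$. Theorem~\ref{thm:byp} includes $\mu=0$ with no extra step.
\end{remark}

\section{Unified Affine Constraints}
\label{sec:control}
Solving the sign test for $b$ gives the support function of $\CC$, and with it every affine certificate.

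\begin{corollary}[All Safe Half-Planes]\label{cor:all}
For any $\bv_0$ and any unit vector $\bn$, with $s_n,v_n$ as in~\eqref{eq:sv}, the half-plane $H(\bn,b)$ is safe if and only if $b\ge h(\bn)$, where
\begin{equation}
h(\bn)=
\begin{cases}
-v_n^2/(2s_n),& s_n<0,\ v_n<0,\\
0,& s_n\le0,\ v_n\ge0,\\
+\infty,&\text{otherwise}.
\end{cases}
\end{equation}
\end{corollary}

\begin{IEEEproof}
With $\tau=1/t$, the condition of Lemma~\ref{lem:test} reads $b\ge\sup_{\tau>0}(2s_n\tau^2-2v_n\tau)$. In the first case the supremum is attained at $\tau=v_n/(2s_n)$. In the second, the expression is nonpositive and tends to $0$ as $\tau\to0$. Otherwise $s_n>0$, or $s_n=0$ and $v_n<0$, and the expression is unbounded above.
\end{IEEEproof}

If the obstacle has constant acceleration $\ba_{\mathcal O}$, a robot input $\mathbf u$ gives $\ba=\mathbf u-\ba_{\mathcal O}$. Each $\bn$ with finite $h(\bn)$ thus yields the certificate
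\begin{equation}
\bn^\top\mathbf u>\bn^\top\ba_{\mathcal O}+h(\bn).
\end{equation}
The normals of Theorems~\ref{thm:app} and~\ref{thm:byp} recover the constraints in the quadratic program of~\cite{gao}.

\begin{remark}[Convex obstacles]\label{rem:convex}
Replace the disk by a compact convex set $C\subset\mathbb R^d$ with nonempty interior, fixed in relative coordinates, and let $\bp_0\notin C$. Collision now means meeting $C$, and penetration means meeting its interior. The half-space $\{\bx:\bmm^\top\bx>c\}$ misses $C$ if $c\ge h_C(\bmm):=\max_{\bx\in C}\bmm^\top\bx$. Otherwise it meets the interior, which is dense in $C$. Lemma~\ref{lem:test} and Corollary~\ref{cor:all} therefore hold with $R$ replaced by $h_C(\bmm)$ in~\eqref{eq:f} and by $h_C(\bn)$ in~\eqref{eq:sv}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
For initially separated disks under constant relative acceleration, the safety and the tightness of the certificates of~\cite{gao} are the two directions of one equivalence. An open half-plane is safe exactly when its polynomial~\eqref{eq:f} is nonnegative at all positive times. That polynomial is a square for the approaching certificate and equals $\mu t$ for the bypassing one. Each relaxation considered in~\cite{gao} makes it negative at the contact time, at large times, or near time zero. As in~\cite{gao}, tightness concerns a single obstacle, an infinite horizon, and unbounded accelerations.

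\appendices
\section{Supplementary Property of the Grazing Domain}
\label{app:domain}
The following is~\cite[Thm.~1]{gao}. The proof makes their convex-combination argument explicit by naming a penetration time.

\begin{theorem}[Admissible Contacts]\label{thm:domain}
In strictly approaching motion, suppose that $\ba$ satisfies~\eqref{eq:contact} for some $\theta$ and some $t_c>0$, with no penetration before $t_c$. Then $\theta\in\Theta$ and $\ba=\ba(\theta)$.
\end{theorem}

\begin{IEEEproof}
Put $a_n=\bn^\top\ba$. Conditions~\eqref{eq:contact} give $v_n=-a_nt_c$ and $s_n=-\tfrac12a_nt_c^2$, so~\eqref{eq:approach} becomes $a_n(2t_v-t_c)>0$. If $a_n\le0$, then $t_c>2t_v$, and $\rho=t_v/(t_c-t_v)$ lies in $(0,1)$. Using $(1+\rho)t_v=\rho t_c$, we obtain
\[
\bp(\rho t_c;\ba)=(1-\rho^2)(\bp_0+t_v\bv_0)+\rho^2\bp(t_c;\ba).
\]
The right side has norm less than $R$, contrary to the hypothesis. Hence $a_n>0$, so $s_n<0$, $v_n<0$, and $t_c=2s_n/v_n$. The first contact condition now gives $\ba=\ba(\theta)$.
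\end{IEEEproof}

\end{document}
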